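\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\algo}{\texttt{VARCO}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Short Convergence Proof for Training Graph Neural Networks with Variable Communication Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Machines that share the training of a graph neural network can save bandwidth by compressing their messages heavily at first and lightly later on. The main theorem of Cervi\~no, Turja, Mostafa, Himayat and Ribeiro asserts that, under such a schedule, the gradient of the uncompressed problem falls below every positive threshold infinitely often. We give a short proof that never follows the compression error through backpropagation. It applies the ordinary descent inequality twice, once to the compressed loss and once to the difference between the true and compressed losses, and sums the result. The proof gives an explicit bound and covers every step size below $2/\beta$, where $\beta$ is the smoothness constant. The printed theorem needs three corrections, concerning the limit of the errors, the position of an average and the scale of the step size. We show by one-node examples that it is false without each of them.
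\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{raph} neural networks (GNNs) compute the representation of a node from those of its neighbors. When the graph is spread over several machines, every edge between two machines turns part of this computation into network traffic. The \algo{} algorithm of Cervi\~no et al.\ \cite{varco} reduces the traffic by compression, and relaxes the compression as training advances. Its main guarantee is the scheduler convergence theorem \cite[Prop.~2]{varco}: for every $\sigma>0$, the squared gradient norm of the uncompressed problem is at most $\sigma$ infinitely often.

The argument in \cite{varco} goes through four lemmas, a stopping-time analysis of fixed compression and the martingale convergence theorem. The shortest alternative that we know of replaces the last two ingredients by the telescoping sum used for biased gradient methods \cite{as,bcs}. Both routes view a training step as an inexact gradient step on the true loss $f$. Both therefore need a bound on the gradient error, which is obtained by following the perturbation through backpropagation. This is the laborious part of the analysis, since it involves the derivative of the non-linearity in every layer.

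In this paper we view the same step as an \emph{exact} gradient step on the compressed loss $f_t$. The forward pass alone shows that $f_t$ and $f$ are uniformly close. Hence a step that decreases $f_t$ decreases $f$ by almost as much. Moreover, $f-f_t$ is uniformly small, so no gradient step can decrease it by much, and its gradient must therefore be small. Both observations are instances of the same elementary inequality, and together they prove the theorem. Table~\ref{tab:routes} compares the three routes.

We contribute the following.
\begin{enumerate}
\item We prove scheduler convergence with no perturbation analysis of backpropagation, no descent lemma for inexact directions, no stopping time and no martingale. Appendix~\ref{app:main} contains the whole proof.
\item We obtain the conclusion both in expectation and almost surely, with an explicit bound. The errors need not be monotone, unbiased or independent.
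\item We show that the statement printed in \cite{varco} is false when read literally, for three separate reasons. Section~\ref{sec:varco} states the corrections, and Section~\ref{sec:examples} gives the counterexamples.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
\hline
Ingredient & \cite{varco} & Via \cite{as,bcs} & Here\\
\hline
Forward bound and chain rule & yes & yes & yes\\
Descent inequality & inexact & inexact & exact\\
Perturbation of backpropagation & yes & yes & no\\
Stopping time & yes & no & no\\
Martingale convergence & yes & no & no\\
\hline
\end{tabular}
\caption{What each route to scheduler convergence uses.}
\label{tab:routes}
\end{table}

\section*{Related work}
\textbf{Gradient Methods with Errors.} The descent estimate in \cite{varco} follows Bertsekas and Tsitsiklis \cite{bt}. Ajalloeian and Stich \cite{as} give a concise analysis of biased gradients, and Berahas, Cao and Scheinberg \cite{bcs} survey inexact oracles. Our final summation is the standard one found in these works. Their convergence theorems take a bound on the gradient error as a hypothesis, and no such bound is among the assumptions of \cite{varco}.

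\textbf{Perturbed Networks.} The gradient error caused by sampled or stale GNN activations is analyzed in \cite{vrgcn,pipegcn}. Kong, Zhang and Yuan \cite{kong} track perturbations through the forward and backward passes of general compositions of operators. These papers treat richer error models than ours. The only network estimates that we use are the two easy ones of \cite[Lemmas 1 and 3]{varco}, which we prove again in Lemma~\ref{lem:forward}.

\textbf{Gradients from Function Values.} That a small function with a Lipschitz derivative has a small derivative is Landau's inequality \cite{landau}. The same principle underlies finite-difference error bounds \cite[Sec.~3.4]{bcs} and the gradient estimate for the inexact oracles of \cite{dgn}. It is stated for the difference of two smooth functions in \cite[Lemma A.11]{thrush}. Deriving such a bound from one gradient step is also a standard device. Our contribution is to use it in place of the analysis of the backward pass.

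\section{Learning with Graph Neural Networks}
Let $\bS\in\mathbb{R}^{n\times n}$ be the matrix that represents a graph on $n$ nodes. A GNN with $L$ layers, $K$ filter taps and at most $F$ features per layer maps a signal $\bX_0=\bx$ to $\Phi(\bx,\cH)=\bX_L$ through
\begin{equation}\label{eq:gnn}
\bX_l=\rho\big(A_l(\bX_{l-1})\big),\quad A_l(\bX)=\sum_{k=0}^{K-1}\bS^k\bX\bH_{l,k}.
\end{equation}
The non-linearity $\rho$ acts entrywise, the linear map $A_l$ is the filter of layer $l$, and $\cH=\{\bH_{l,k}\}$ collects the parameters. Signals and parameters carry the Euclidean norm of their entries. Linear maps, including Jacobians, carry the operator norm.

\subsection{The Empirical Risk}
Fix samples $(\bx_i,\by_i)$, $1\le i\le m$, and a loss $\ell\ge0$ with $\ell(\by,\by)=0$. Training seeks a stationary point of
\begin{equation}\label{eq:erm}\tag{ERM}
f(\cH)=\frac1m\sum_{i=1}^m\ell\big(\by_i,\Phi(\bx_i,\cH)\big).
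\end{equation}
Node classification on a single graph is the case $m=1$, with $\ell$ averaging over the labeled nodes.

\section{Distributed Training with Compression}
We use the model analyzed in \cite{varco}, where the effect of communication is to replace each input signal by its reconstruction after compression. The implementation of \algo{} also compresses hidden activations. That feature is outside the theorem of \cite{varco}, and outside ours.

\subsection{Gradient Steps on Compressed Data}
\begin{definition}\label{def:compression}
The compression at step $t$ has error $\epsilon_t$ if the random reconstructions $\tilde\bx_{t,i}$ satisfy $\E\|\tilde\bx_{t,i}-\bx_i\|^2\le\epsilon_t^2$ for every $i$.
\end{definition}

By the Cauchy--Schwarz inequality, the realized error
\begin{equation}
e_t=\frac1m\sum_{i=1}^m\|\tilde\bx_{t,i}-\bx_i\|
\end{equation}
satisfies $\E e_t\le\epsilon_t$. Let $f_t$ be the function \eqref{eq:erm} with $\tilde\bx_{t,i}$ in place of $\bx_i$. From a fixed $\cH_0$, the iterates are
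\begin{equation}\label{eq:gd}\tag{GD}
\cH_{t+1}=\cH_t-\eta\nabla f_t(\cH_t).
\end{equation}

Signals are normalized, meaning that they have norm at most $1$ before and after compression. Parameters range over an open convex set $\cC$ that contains the closed ball of a fixed radius $r>0$ about every iterate. Some such set has to be named, because filters are unbounded on the whole parameter space. We make the four assumptions of \cite{varco}, with positive constants $L_\ell$, $M$ and $\lambda$.

\begin{assumption}\label{as:loss}
The gradient $\nabla\ell(\by,\bz)$ with respect to the prediction $\bz$ is $L_\ell$-Lipschitz in $\bz$.
\end{assumption}
\begin{assumption}\label{as:rho}
The function $\rho$ is $1$-Lipschitz and $\rho(0)=0$.
\end{assumption}
\begin{assumption}\label{as:gnn}
For every normalized $\bx$, the map $\Phi(\bx,\cdot)$ and its Jacobian $D_\cH\Phi(\bx,\cdot)$ are $M$-Lipschitz on $\cC$.
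\end{assumption}
\begin{assumption}\label{as:filter}
For $\cH\in\cC$, every filter satisfies $\|A_l\|\le\lambda$.
\end{assumption}

Our $\lambda$ is the $\lambda_{\max}$ of \cite{varco}, and we write $L_\ell$ to distinguish that constant from the depth. Assumption~\ref{as:gnn} concerns variation in the parameters only. The margin $r$ and the normalization of the reconstructions are conveniences, and Appendix~\ref{app:conventions} shows how to dispense with them.

\section{VARCO -- Training with a Compression Schedule}\label{sec:varco}
A scheduler chooses the compression rate at each step, and enters the analysis only through the sequence $\epsilon_t$. Let $\beta>0$ be any deterministic common Lipschitz constant of $\nabla f$ and all the $\nabla f_t$ on $\cC$. By Lemma~\ref{lem:forward}, one can always take
\begin{equation}\label{eq:beta}
\beta=L_\ell M^2+GM,\quad G=L_\ell\big(\lambda^L+\max_i\|\by_i\|\big).
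\end{equation}

\subsection{Convergence of the Schedule}
\begin{proposition}[Convergence under Vanishing Compression]\label{prop:main}
Suppose that Assumptions \ref{as:loss}--\ref{as:filter} hold. Let $0<\eta<2/\beta$ and $a=\eta(1-\eta\beta/2)$. There is a constant $C$, independent of the errors $\epsilon_t$, such that for every $T\ge1$ the iterates \eqref{eq:gd} satisfy
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\cH_t)\|^2\le\frac{2f(\cH_0)}{aT}+\frac CT\sum_{t=0}^{T-1}\epsilon_t.
\end{equation}
If $\epsilon_t\to0$, then for every $\sigma>0$ we have $\E\|\nabla f(\cH_t)\|^2\le\sigma$ for infinitely many $t$. Almost surely, we also have $\|\nabla f(\cH_t)\|^2\le\sigma$ for infinitely many $t$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The step-size condition of \cite{varco} is $\eta\le1/L_\nabla$, where
\begin{equation}
L_\nabla=4M\lambda^L\sqrt{KFL}.
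\end{equation}
That paper uses $L_\nabla$ as a Lipschitz constant of the gradient of the loss in $\cH$. Whenever it is one, Proposition~\ref{prop:main} applies with $\beta=L_\nabla$. The printed formula is also covered under the following natural scaling.

\begin{corollary}[The Printed Step Size]\label{cor:step}
Suppose that Assumptions \ref{as:loss}--\ref{as:filter} hold with $\lambda\ge1$ and $L_\ell\le2$, and that $\|\bS\|\le1$ and $\|\by_i\|\le1$. Then Proposition~\ref{prop:main} applies to every $0<\eta\le1/L_\nabla$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

Proposition~\ref{prop:main} corrects the wording of \cite[Prop.~2]{varco} in three places.
\begin{enumerate}
\item The printed hypothesis is $\epsilon_{t+1}<\epsilon_t$. We require $\epsilon_t\to0$ instead. The argument in \cite{varco} uses this too, when it takes $L_\nabla^2\epsilon_t^2$ below an arbitrary positive number.
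\item The printed conclusion averages squared gradient norms over the dataset. We bound the squared norm of the average gradient, which measures the stationarity that \cite{varco} sets out to prove. The two coincide when $m=1$.
\item The formula for $L_\nabla$ does not give a valid step size at every scale. We use the smoothness constant itself, and recover the formula in Corollary~\ref{cor:step}.
\end{enumerate}

The short proof has one cost. For a constant error $\epsilon$, the bound \eqref{eq:rate} leaves a residual of order $\epsilon$, whereas the auxiliary fixed-compression result \cite[Prop.~1]{varco} states one of order $\epsilon^2$. We neither use nor reprove that result. The exponent plays no role in scheduler convergence.

\section{Examples}\label{sec:examples}
Each example shows that the theorem fails if one of the three corrections is omitted. In all of them there is one node, $K=F=L=1$, $\rho$ is the identity and every input is $x=1$. Thus $\Phi(x,h)=hx$, $M=1$, $\cC=(-\lambda,\lambda)$ and $L_\nabla=4\lambda$. The reconstruction is $\tilde x_t=1-\epsilon_t$, and the loss is $\ell(y,z)=\frac c2(z-y)^2$. We may take $L_\ell=\beta=c$.

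\subsection{Limit of the Errors}
Take $m=1$, $y=1$, $c=1$, $\lambda=3$, $\eta=1/12$ and $h_0=2$. Let $\epsilon_t$ decrease strictly from $1/2$ to $1/4$. The update
\[
h_{t+1}=(1-\eta\tilde x_t^2)\,h_t+\eta\tilde x_t^2\cdot\tilde x_t^{-1}
\]
is a convex combination of $h_t$ and $\tilde x_t^{-1}\in[4/3,2]$. Hence $h_t\in[4/3,2]$ and $f'(h_t)=h_t-1\ge1/3$ for all $t$.

\subsection{Position of the Average}
Take $m=2$, $y_1=1$, $y_2=-1$, $c=\lambda=1$ and $h_0=0$. For any errors in $[0,1]$ and any step size, the iterates stay at the minimizer $h=0$. The two sample gradients there are $-1$ and $1$, so the average of their squares is $1$ at every step.

\subsection{Scale of the Step Size}
Take $m=1$, $y=0$, $c=8\lambda$, $h_0=\lambda/2$ and $\epsilon_t=2^{-t-4}$. Let $\eta=1/L_\nabla=2/c$. Then $h_{t+1}=-(2\tilde x_t^2-1)h_t$, with $1-4\epsilon_t\le2\tilde x_t^2-1\le1$. Since $\sum_t4\epsilon_t=1/2$, we get $\lambda/4\le|h_t|\le\lambda/2$. Hence $|f'(h_t)|\ge c\lambda/4$ for all $t$.

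The choices $\lambda=1/8$ and $\lambda=1$ show that Corollary~\ref{cor:step} needs a condition on $\lambda$ and a condition on $L_\ell$, respectively. Since $\eta=2/\beta$ here, the endpoint cannot be added to the range of step sizes in Proposition~\ref{prop:main}.

\section{Conclusion}
We proved the convergence of GNN training under vanishing compression from two facts: the compressed loss is close in value to the true loss, and both are smooth in the parameters. The first comes from the forward pass and the second from the chain rule. Two uses of the descent inequality and one sum then give the theorem.

\begin{thebibliography}{11}
\bibitem{varco} J.~Cervi\~no, M.~A. Turja, H.~Mostafa, N.~Himayat, and A.~Ribeiro, ``Distributed training of large graph neural networks with variable communication rates,'' arXiv:2406.17611, 2024.
\bibitem{as} A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
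\bibitem{bcs} A.~S. Berahas, L.~Cao, and K.~Scheinberg, ``Stochastic and noisy oracles in smooth continuous optimization,'' arXiv:2610.41086, 2026.
\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, pp.~627--642, 2000.
\bibitem{vrgcn} J.~Chen, J.~Zhu, and L.~Song, ``Stochastic training of graph convolutional networks with variance reduction,'' in \emph{Proc. ICML}, 2018.
\bibitem{pipegcn} C.~Wan, Y.~Li, C.~R. Wolfe, A.~Kyrillidis, N.~S. Kim, and Y.~Lin, ``PipeGCN: Efficient full-graph training of graph convolutional networks with pipelined feature communication,'' in \emph{Proc. ICLR}, 2022.
\bibitem{kong} B.~Kong, H.~Zhang, and K.~Yuan, ``On the convergence of stochastic gradient descent with perturbed forward-backward passes,'' arXiv:2602.20646, 2026.
\bibitem{landau} E.~Landau, ``Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen,'' \emph{Proc. London Math. Soc.}, ser.~2, vol.~13, pp.~43--49, 1914.
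\bibitem{dgn} O.~Devolder, F.~Glineur, and Y.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol.~146, pp.~37--75, 2014.
\bibitem{thrush} T.~Thrush, S.~M. Park, H.~Brunborg, L.~Bailey, M.~Roed, N.~Band, C.~Potts, and T.~Hashimoto, ``Synthetic data for any differentiable target,'' arXiv:2604.08423, 2026.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\end{thebibliography}

\appendices

\section{Proof of Proposition \ref{prop:main}}\label{app:main}
All that we need to know about the network is in one lemma.

\begin{lemma}[Forward Pass and Chain Rule]\label{lem:forward}
On $\cC$ we have $|f-f_t|\le\delta_t$, where $\delta_t=G\lambda^Le_t$. The gradients $\nabla f$ and $\nabla f_t$ have norm at most $GM$ and are $(L_\ell M^2+GM)$-Lipschitz on $\cC$.
\end{lemma}
\begin{proof}
Each layer is $\lambda$-Lipschitz and fixes $0$, by Assumptions \ref{as:rho} and \ref{as:filter}. So $\Phi(\cdot,\cH)$ is $\lambda^L$-Lipschitz and maps normalized signals into the ball $\|\bz\|\le\lambda^L$. The gradient $\nabla\ell(\by_i,\cdot)$ vanishes at the minimizer $\by_i$, so by Assumption~\ref{as:loss} its norm on that ball is at most $G$. This gives the first claim.

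Each summand of $f$ or $f_t$ has gradient
\begin{equation}\label{eq:chain}
(D_\cH\Phi)^\top\,\nabla\ell(\by_i,\Phi).
\end{equation}
As functions of $\cH$, by Assumptions \ref{as:loss} and \ref{as:gnn}, the first factor is bounded by $M$ and is $M$-Lipschitz, while the second is bounded by $G$ and is $L_\ell M$-Lipschitz. The other claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $u$ have a $b$-Lipschitz gradient on $\cC$, let $s>0$, and suppose that $\cH$ and $\cH'=\cH-s\nabla u(\cH)$ lie in $\cC$. The derivative of $\tau\mapsto u(\cH-\tau\nabla u(\cH))$ is at most $-(1-b\tau)\|\nabla u(\cH)\|^2$. Integrating over $[0,s]$ gives the usual descent inequality \cite{nesterov},
\begin{equation}\label{eq:descent}
s(1-bs/2)\,\|\nabla u(\cH)\|^2\le u(\cH)-u(\cH').
\end{equation}
We apply it twice at $\cH=\cH_t$, for a fixed realization of the compression.

First take $u=f_t$, $b=\beta$ and $s=\eta$, so that $\cH'=\cH_{t+1}$. Since $|f-f_t|\le\delta_t$,
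\begin{equation}\label{eq:first}
a\,\|\nabla f_t(\cH_t)\|^2\le f(\cH_t)-f(\cH_{t+1})+2\delta_t.
\end{equation}

Next take $u=f-f_t$, $b=2\beta$ and $s=\min\{\frac1{2\beta},\frac r{2GM}\}$. This step has length at most $r$, so $\cH'\in\cC$. Since $|u|\le\delta_t$,
\begin{equation}\label{eq:second}
\frac s2\,\|\nabla f(\cH_t)-\nabla f_t(\cH_t)\|^2\le2\delta_t.
\end{equation}

Combine \eqref{eq:first} and \eqref{eq:second} using $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$. With $C=G\lambda^L(4/a+8/s)$, we obtain
\begin{equation}\label{eq:onestep}
\|\nabla f(\cH_t)\|^2\le\frac2a\big(f(\cH_t)-f(\cH_{t+1})\big)+Ce_t.
\end{equation}
Sum over $t<T$, use $f(\cH_T)\ge0$, and take expectations to get \eqref{eq:rate}.

If $\epsilon_t\to0$, the right side of \eqref{eq:rate} tends to $0$. Hence $\liminf_t\E\|\nabla f(\cH_t)\|^2=0$. By Fatou's lemma, also $\liminf_t\|\nabla f(\cH_t)\|^2=0$ almost surely.
\end{proof}

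\section{Matching the Setting of \cite{varco}}
Nothing in this appendix is used in the proof of Proposition~\ref{prop:main}.

\subsection{Proof of Corollary \ref{cor:step}}\label{app:step}
Run \eqref{eq:gnn} on one normalized input with parameters $\cH,\cH'\in\cC$. Since $\|\bS\|\le1$ and $\|\bX_{l-1}\|\le\lambda^{l-1}$,
\begin{align*}
\|\bX_l-\bX'_l\|\le{}&\lambda\|\bX_{l-1}-\bX'_{l-1}\|\\
&+\lambda^{l-1}\sum_k\|\bH_{l,k}-\bH'_{l,k}\|.
\end{align*}
Unrolling this and applying Cauchy--Schwarz to the $KL$ terms shows that $\Phi(\bx,\cdot)$ is $J$-Lipschitz, with $J=\lambda^{L-1}\sqrt{KL}$. The second factor in \eqref{eq:chain} is therefore $L_\ell J$-Lipschitz, and we may take
\begin{align}\label{eq:beta2}
\beta=M(L_\ell J+G)&\le2M(J+\lambda^L+1)\nonumber\\
&\le6M\lambda^L\sqrt{KL}\le\tfrac32L_\nabla.
\end{align}
Thus $\eta\le1/L_\nabla$ implies $\eta\beta\le3/2<2$. \hfill$\square$

\subsection{The Margin and the Normalization}\label{app:conventions}
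Assumption~\ref{as:gnn} is stated in \cite{varco} with no restriction on signals or parameters. Under that form of it, Proposition~\ref{prop:main} needs the filter bound only at the iterates, and normalization only of the original signals. Here $\beta$ is either of the explicit values \eqref{eq:beta} and \eqref{eq:beta2}, and only the constants $a$ and $C$ change.

To see this, fix $\theta>0$ and allow signals of norm up to $1+\theta$. Let $\cC$ consist of the parameters whose filters all have norm less than $\lambda+\theta$. Assumption~\ref{as:gnn} will be used only for these signals and parameters. Filters are linear in $\cH$, so $\cC$ is open and convex and contains a ball of fixed radius about every iterate. The estimates above hold with $\lambda+\theta$ in place of $\lambda$ and a factor $1+\theta$ in the bounds on $\|\bX_l\|$. The resulting $\beta$ is continuous in $\theta$, so $\eta<2/\beta$ still holds when $\theta$ is small.

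At a step where every reconstruction error is at most $\theta$, the proof of \eqref{eq:onestep} is unchanged. At any other step $e_t>\theta/m$. Since $f$ and $\nabla f$ are bounded on $\cC$, inequality \eqref{eq:onestep} holds at all such steps once $C$ is enlarged. The rest of the proof uses only \eqref{eq:onestep}.

\end{document}
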